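# Lifetime of Privacy under Social Learning: An All-or-Nothing Threshold for Weakly Correlated Reports on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data market of Akbay, Wang and Zhang, a user avoids all privacy cost by reporting the majority of her friends' noisy signals. The friends then rely on the secrecy of the social graph. We ask how long this protection lasts when the same $N$ users are surveyed repeatedly about independent states.

Let the graph be uniformly random and $d$-regular, with $d\ge3$ fixed. Friends' signals are flipped with probability $\alpha\in(0,1/2)$, and each user is polled with probability $p$. Assume that $p(1-2\alpha)^2$ is below a constant depending on $d$ and the signal quality. Against a computationally unbounded collector without side information, we prove that privacy fails abruptly at $T^*=d\ln N/(2\iota)$ surveys, where $\iota$ is given by a mutual information on the $d$-regular tree. For every fixed $\gamma>0$, after $(1-\gamma)T^*$ surveys he finds a vanishing fraction of the friendships and learns asymptotically nothing about any single signal beyond the state. After $(1+\gamma)T^*$ surveys he finds almost all friendships and estimates each signal asymptotically as well as if he knew the graph. Without the smallness assumption, the lifetime is still of order $\ln N$.

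## 1 Introduction

People who will not disclose their own opinion are often willing to say what their friends think. Akbay, Wang and Zhang [1], extending the market model of [2], study a data collector who pays for such reports. Each user has a private signal about a binary state and learns noisy copies of her friends' signals. A *non-disclosive* (ND) strategy uses only these copies, so its privacy cost to the reporter is zero. It is argued in [1] that ND majority voting can be sustained by arbitrarily small payments while still revealing the state.

This benefit is real only if the reports do not expose the friends. Section 1.2 of [1] argues informally that the exposure is negligible, in particular because the collector does not know the social graph. We prove a precise version of this claim and determine when it stops being true.

### 1.1 Repeated Surveys, Hidden Graphs and Privacy Leakage

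The collectors that motivate [1] are rating platforms. They survey one population about many products, while the friendships stay fixed. Two users with a common friend give correlated reports, so every survey carries information about the graph.

The graph therefore acts as a secret key that is reused. Shannon's analysis of random ciphers [3] suggests that a key lasts until its *unicity distance*, which is its entropy divided by the redundancy per message. We show that this prediction is exact for weakly correlated ND reports, and that the privacy of individual signals is lost at the same point.

### 1.2 Challenges

An entropy count shows that the whole graph cannot be found before the unicity distance. It neither rules out partial recovery nor provides an attack. Three difficulties remain.

- The likelihood of a graph does not factorize. It is a sum over $2^N$ unobserved signal profiles, coupled along an expander.
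- Near the threshold, the reports of two users are far from enough to tell whether they share a friend. Recovery rests on the global consistency of the graph.
- Correlations reveal which users have a common friend, but not who that friend is. If social ties are directed, her identity is never learned (Section 5).

### 1.3 Relevant Work

Privacy with a known graph of trusted friends is studied in [4]. Amplification through random communication appears in network shuffling [5] and in gossip on a secret random graph [6]. Our Proposition 1 is in the same spirit and is a reduction to the shuffling theorem of [7]. Our main concern is the point at which a reused graph ceases to protect anyone.

For learning sparse graphical models, sample complexities of order $\ln N$ are well known [8, 9], also with latent variables [10]. Those bounds do not match in the leading constant.

All-or-nothing transitions are known in sparse regression [11] and for planted subgraphs [12]. The closest results to ours are the sharp recovery thresholds for hidden nearest-neighbor graphs [13] and hidden weighted sparse graphs [14]. In these graph models one observes a variable for each pair of vertices, and the variables are independent given the hidden graph. We observe samples of a dependent field on the vertices. We know of no earlier all-or-nothing theorem for learning a sparse expander from such samples.

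We borrow several methods: the truncated second moment with planting [12, 15], polymer expansions [16], disagreement percolation [17], and the random-order formula for entropy (see [18]). Lemma 4 is in the spirit of the robust asymmetry of random graphs [19].

### 1.4 Summary of Main Results

The first two results concern ND majority voting on a random $d$-regular graph, $d\ge3$, and a computationally unbounded collector without side information.

- **Exact lifetime (Theorem 1).** If $p(1-2\alpha)^2$ is small enough, graph recovery and the leakage of individual signals both jump from nothing to their maximum at $T^*=d\ln N/(2\iota)$. This covers every noise level when polling is sparse, and full participation when noise is high.
- **Order of the lifetime (Proposition 3).** For every $\alpha\in(0,1/2)$ and $p\in(0,1]$, the lifetime is $\Theta(\ln N)$.
- **Differential privacy for few surveys (Proposition 1).** In the configuration model, arbitrary ND strategies give each bounded-degree user differential privacy with vanishing parameters, for up to a small multiple of $\ln n$ surveys, where $n$ is the number of edges.

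Section 2 gives the model. Section 3 treats a small number of surveys. Section 4 develops the threshold, and Section 5 discusses its scope. Section 6 lists open problems. The proofs are in the appendices.

## 2 System Model

### 2.1 Private Signals and Group Signals

Fix $d\ge3$, $\theta\in(1/2,1)$, $\alpha\in(0,1/2)$ and $p\in(0,1]$. The social graph $G$ is a uniformly random simple $d$-regular graph on $N$ users. It has $n=dN/2$ edges, and $G(j)$ is the set of friends of $j$.

Survey $t\in\{1,\dots,T\}$ concerns a state $W^t\in\{0,1\}$. Each private signal $S_i^t$ equals $W^t$ with probability $\theta$, independently given $W^t$. Each user receives a copy of every friend's signal, flipped independently with probability $\alpha$. These copies are her *group signals*. Everything except $G$ is drawn afresh in each survey.

### 2.2 Users' Data Reporting Strategy

In each survey, each user is polled independently with probability $p$. A polled user $j$ reports the majority $X_j^t$ of her group signals, breaking ties by a fair coin. Otherwise $X_j^t=\bot$. For $p=1$ this is the strategy $\sigma^{\rm nd}$ of [1, Section 5.2].

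The collector sees $\mathbf X=(X^1,\dots,X^T)$. By the bounded differences inequality, the majority of the submitted reports equals the state except with probability $e^{-\Omega(N)}$. We therefore give him the states. By symmetry we may then take every $W^t=1$.

**Assumption 1.** The coupling strength $\beta:=p(1-2\alpha)^2$ is at most $\beta_0$, a sufficiently small positive constant depending only on $d$ and $\theta$.

### 2.3 Data Privacy Model

Let $\xi_i^t=(S_i^t-\theta)/\sqrt{\theta(1-\theta)}$.

**Definition 1 (Leakage).** The leakage after $T$ surveys, and the leakage when the graph is known, are
$$\Lambda_T=\mathbb E\big[\mathbb E[\xi_i^t\mid \mathbf X]^2\big],\qquad \Lambda_*=\mathbb E\big[\mathbb E[\xi_i^t\mid G,X^t]^2\big].$$

Thus $\Lambda_T$ is the fraction of the variance of a signal, given the state, that the collector can explain. It does not depend on $i$ or $t$ and is nondecreasing in $T$. Surveys are independent given $G$, so $\Lambda_T\le\Lambda_*$.

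### 2.4 Conventions

The letter $C$ denotes constants depending only on $d$ and $\theta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. Put
$$H=n\ln N,\qquad M=(d-1)n.$$
Here $M$ is the number of paths of length two.

The configuration model pairs half-edges uniformly. It is simple with probability at least $1/C$, and is then uniform [20]. Hence there are $e^{H+O(N)}$ regular graphs, and
$$\mathrm P(\text{a given set of } m\le N \text{ pairs lies in } E(G))\le C(d^2/N)^m. \tag{1}$$

Call a $d$-regular graph *good* if its second eigenvalue is at most $d-1/10$ and it has at most $\sqrt N$ cycles of length at most $\ln\ln N$. Friedman's theorem [21] bounds the second eigenvalue of $G$ by $2\sqrt{d-1}+o(1)$ with high probability. Together with (1), this shows that $G$ is good with high probability. All error terms below are uniform over good graphs.

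## 3 Privacy over a Few Surveys

We begin with a guarantee that holds for arbitrary signals and degrees.

**Proposition 1.** Consider the configuration model with any degree sequence $(d_i)$ and $n$ edges. Let each user's reports be any randomized function of her group signals. Let $\delta\in(0,1)$, and suppose that
$$\epsilon:=13\,\alpha^{-T}\sqrt{\ln(4/\delta)/n}\le1 .$$
Then $\mathbf X$ is $(d_i\epsilon,\ 2d_ie^{d_i\epsilon}\delta)$-differentially private with respect to the whole signal history of user $i$.

The proof is in Appendix A. For one survey, this justifies the informal claim of [1]. The bound grows exponentially in $T$. The usual composition theorems do not apply, because all surveys share the randomness of $G$.

## 4 Data Collector's Inference of the Social Graph

### 4.1 The Redundancy of a Survey

Consider one survey and write $b=1-2\alpha$. Let $\mu$ be the probability that a polled user reports 1, and let $q_j(S)$ be this probability for user $j$ given the signals. Define
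$$Y_j=\frac{X_j-\mu}{\sqrt{\mu(1-\mu)}}\quad(Y_j=0\text{ if }X_j=\bot),\qquad a_j=\frac{q_j(S)-\mu}{\sqrt{\mu(1-\mu)}} .$$
A set used as a subscript denotes a product, as in $Y_J=\prod_{j\in J}Y_j$. For reports and signals it denotes a restriction.

Let $P_G$ be the law of the reports given $G$, and let $Q$ be the product of its marginals. The law $Q$ does not depend on $G$, and $\mathbb E_QY_j=0$, $\mathbb E_QY_j^2=p$. Given $S$, the reports have density $\prod_j(1+a_jY_j)$ with respect to $Q$. Therefore
$$L_G:=\frac{dP_G}{dQ}=\sum_J m_G(J)\,Y_J,\qquad m_G(J)=\mathbb E\,a_J. \tag{2}$$

Each group signal takes each value with probability at least $1-\theta$. So $\mu(1-\mu)\ge1/C$, and changing one group signal from 0 to 1 raises the mean of the majority bit by some $\zeta\ge1/C$. It follows that, for $i\in G(j)$,
$$|Y_j|\le C,\quad |a_j|\le Cb,\quad \mathbb E[a_j\mid S_i]=\sqrt\rho\,\xi_i,\quad \rho:=\frac{b^2\zeta^2\theta(1-\theta)}{\mu(1-\mu)}\in\Big[\frac{b^2}C,Cb^2\Big]. \tag{3}$$
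The estimate $\sqrt\rho\,Y_j$ of $\xi_i$ has mean squared error $1-p\rho$. Hence $\Lambda_*\ge p\rho>0$.

Two users are *linked* if they have a common friend, and *simply linked* if they have exactly one. The reports of a simply linked pair $e=\{j,k\}$ have density
$$\ell_e=1+\rho Y_jY_k\in[1/C,C].$$
The lower bound holds because the other $d-1$ group signals of each user can force either report. The mutual information of the pair is therefore
$$D:=\mathbb E_Q[\ell_e\ln\ell_e]\in[\beta^2/C,\ C\beta^2]. \tag{4}$$

Let $\mathbb B_R(o)$ be the ball of radius $R$ around user $o$. Distant reports say little about the signals near $o$.

**Lemma 1.** Under Assumption 1 there are numbers $\kappa_R\to0$ such that, for every $d$-regular graph, user $o$ and set of users $A$,
$$\mathbb E\,\big\|\mathrm P(S_{\mathbb B_1(o)}\in\cdot\mid X_A)-\mathrm P(S_{\mathbb B_1(o)}\in\cdot\mid X_{A\cap\mathbb B_R(o)})\big\|_{\rm TV}\le\kappa_R .$$

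The proof is in Appendix B.

Next we compare two graphs $G$ and $G'$. Fix an integer $K\ge2$. Let $\nu$ be the largest number of vertex-disjoint cycles of length at most $2K$ in the multigraph $G+G'$. A common edge counts as a cycle of length two. Primed variables refer to $G'$ and to an independent signal profile $S'$.

**Lemma 2.** Under Assumption 1, the following hold for good $G,G'$, with $C$ independent of $K$.

(a) If $F$ is the set of pairs simply linked in both graphs, then
$$\ln\mathbb E_Q[L_GL_{G'}/\ell_F]\le C\beta^3\nu+2^{-K}N+o(N).$$

(b) If $B$ is a set of pairs simply linked in $G$, then $\ln\mathbb E_Q\ell_B\le C\beta^3|B|$. If no pair of $B$ is linked in $G'$, then also $\ln\mathbb E_Q[L_{G'}\ell_B]\le C\beta^3|B|$.

(c) For $0\le s\le\beta_0$,
$$\ln\mathbb E_{S,S'}\prod_j(1+pa_ja_j')(1+s\xi_j\xi_j')\le C\nu+2^{-K}N .$$

The proof is in Appendix C.

Now run one survey on the infinite $d$-regular tree. Let $\psi(q)$ be the mutual information between the majority bit of the root and the reports of all other users, when they are polled with probability $q$. Define
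$$\iota=\int_0^p\psi(q)\,dq .$$

**Proposition 2.** Under Assumption 1, every good $G$ satisfies $D_{\rm KL}(P_G\|Q)=N\iota+o(N)$. Moreover $|N\iota/(MD)-1|\le C\beta$.

The proof is in Appendix D.

### 4.2 The Overlap of Two Social Graphs

Define a graph $\Gamma$ whose vertices are the $n$ edges of $G'$. Join $\{i,j\}$ and $\{i,k\}$ when $j$ and $k$ are linked in $G$. Then $\Gamma$ is a subgraph of the line graph of $G'$. Set
$$r=\frac{|E(\Gamma)|}{M},\qquad c=1-\frac{\#\{\text{components of }\Gamma\}}{n},\qquad v=\frac\nu n .$$
The number $r$ measures how many correlations the two graphs share. The numbers $c$ and $v$ measure how unlikely their resemblance is.

**Lemma 3.**

(a) If $G,G'$ are independent and uniform, then $\mathrm P(\max(c,v)\ge w)\le e^{-wH+O(N)}$, uniformly in $w\in[0,1]$.

(b) Let $\eta=1/(80d)$. If $G'$ is good, then
$$r\le(1-\eta)c+o(1)\qquad\text{or}\qquad 1-r\ge(1+\eta)(1-c)-o(1).$$

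The proof is in Appendix E. Part (b) says that reproducing some of the correlations is disproportionately less likely than reproducing all of them. The margin $\eta$ will absorb the errors in Lemma 2, which is why the threshold is exact at fixed $\beta$.

The next lemma uses the reciprocity of friendship to identify the common friends.

**Lemma 4.** For every $\delta>0$ there is $\delta'>0$ such that, with high probability, $G$ has the following property. Every good $G'$ with $r\ge1-\delta'$ satisfies $G'(i)=G(i)$ for all but $\delta N$ users.

The proof is in Appendix F.

### 4.3 The All-or-Nothing Threshold

**Theorem 1.** Let Assumption 1 hold, fix $\gamma\in(0,1)$, and put
$$T^*=\frac{d\ln N}{2\iota}.$$

(a) If $T\le(1-\gamma)T^*$, then $\Lambda_T\to0$. Every estimator $\hat G$ with $n$ edges satisfies $\mathbb E|E(\hat G)\cap E(G)|=o(N)$.

(b) If $T\ge(1+\gamma)T^*$, then $\Lambda_T=\Lambda_*-o(1)$, where $\Lambda_*\ge p\rho>0$. Some estimator $\hat G$ with $n$ edges satisfies $\mathbb E|E(\hat G)\cap E(G)|=n-o(N)$.

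The proof is in Appendix G. Note that $T^*=H/(N\iota)$, the entropy of the graph divided by the redundancy of one survey.

## 5 The Impact of Noise, Polling and Reciprocity

The order of the lifetime does not depend on Assumption 1.

**Proposition 3.** For all $d\ge3$, $\theta\in(1/2,1)$, $\alpha\in(0,1/2)$ and $p\in(0,1]$, there are $\tau_1,\tau_2>0$ with the following properties. If $T\le\tau_1\ln N$, then $\Lambda_T\to0$. If $T\ge\tau_2\ln N$, then all but $o(N)$ edges can be recovered with high probability, and $\Lambda_T\ge p\rho-o(1)$.

The proof is in Appendix H.

*Polling.* By Proposition 2, $T^*$ is within a factor $1\pm C\beta$ of
$$\frac{\ln N}{(d-1)D}.$$
The quantity $D$ is proportional to $p^2$. So when polling is sparse, halving the polling rate roughly quadruples the lifetime.

*Pairwise tests.* Suppose the collector tests whether two users are simply linked from their reports alone, with false alarm probability $O(1/N)$. By Stein's lemma he needs $(1-o(1))\ln N/D$ surveys. Privacy therefore fails about $d-1$ times earlier than such tests would suggest.

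*Reciprocity.* Consider instead the directed configuration model with all in-degrees and out-degrees equal to $d$. The law of $\mathbf X$ given the signals is then unchanged when the users' signal histories are permuted. Hence $\mathbb E[\xi_i^t\mid\mathbf X]=\mathbb E[N^{-1}\sum_k\xi_k^t\mid\mathbf X]$, and $\Lambda_T\le1/N$ for every $T$. The loss of privacy in Theorem 1 is caused by friendship being mutual.

## 6 Conclusion and Future Work

On a random regular graph, the secrecy of friendships protects ND majority voting for $\Theta(\ln N)$ surveys. For weakly correlated reports, the protection of single signals is asymptotically perfect up to the unicity distance, and secrecy adds nothing afterwards.

Several questions remain open. We have not proved a sharp threshold outside Assumption 1 or for irregular graphs, and our constant $\beta_0$ is small. The estimator in Theorem 1(b) samples from the posterior, and we do not know whether $T^*$ can be reached in polynomial time. Finally, Theorem 1(a) is not a differential privacy guarantee. A collector who already knows many of a user's signals can attempt a linkage attack [22], and only Proposition 1 applies to him.

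## A Proof of Proposition 1

We use [7, Theorem 3.1]. Suppose $k$ inputs are passed through an $\epsilon_0$-private local randomizer and shuffled, with $e^{\epsilon_0}\le k/(16\ln(2/\delta))$. Then the output is $(\epsilon',\delta)$-private, with
$$\epsilon'\le8\sqrt{e^{\epsilon_0}\ln(4/\delta)/k}+8e^{\epsilon_0}/k .$$

Give each half-edge its own input in $\{0,1\}^T$, initially the signal history of its owner. It sends a noisy copy to its partner. This is a local randomizer with $e^{\epsilon_0}\le\alpha^{-T}$. The reports are a randomized function of the received messages. We first change the input of a single half-edge $h$.

Generate the pairing by choosing a uniform set $A\ni h$ of $n$ half-edges and a uniform bijection from $A$ to its complement $A'$. Reveal $A$, the messages sent by $A'$, and the message received by each member of $A$. Their joint law does not depend on the input of $h$.

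For $y\in\{0,1\}^T$, let $A_y\subseteq A$ consist of the half-edges that receive $y$, and let $A'_y\subseteq A'$ consist of those that send $y$. Given the revealed data, the bijections $A_y\to A'_y$ are independent and uniform. The remaining received messages are thus independent shuffles, one for each $y$, and only one of them involves $h$.

Each message equals $y$ with probability at least $\alpha^T$. By the Chernoff bound, every $A'_y$ has at least $\alpha^Tn/2$ members, except with probability $2^Te^{-\alpha^Tn/8}$. This is at most $\delta$, because $\epsilon\le1$ gives $\alpha^Tn\ge169\cdot2^T\ln(4/\delta)$.

Put $z=\epsilon/13$. Since $32z^2\le1$, the shuffling theorem applies and gives $\epsilon'\le8\sqrt2z+16z^2\le\epsilon$. So one half-edge enjoys $(\epsilon,2\delta)$-privacy. Changing the $d_i$ half-edges of user $i$ one at a time proves the claim. ∎

## B Proof of Lemma 1

We use the following bound from [17]. Take a Markov random field on a finite set, with two boundary conditions. Open each site independently, with probability equal to the largest total variation distance between two of its single-site conditional laws. Then the distance between the two marginals on a subset is at most the probability that an open path joins that subset to the boundary.

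Given $X_A$, the posterior of $S$ is proportional to $\mathrm P(S)\prod_{j\in A}(1+a_jY_j)$. It is a strictly positive Markov random field on the graph of linked pairs. The two posteriors in the lemma have the same conditional laws on $\mathbb B_{R-1}(o)$ given the signals outside it. So the bound applies.

A site with no polled friend is never open. By (3), any other site is open with probability at most $Cb$. After averaging over the polling, each site is open with probability at most $Cpb\le C\sqrt\beta$. Pairwise unlinked sites have disjoint sets of friends, so they are open independently.

A path from $\mathbb B_1(o)$ to the boundary has at least $k=\lfloor(R-1)/2\rfloor$ sites. Among any $k$ sites, at least $k/d^2$ are pairwise unlinked. We may therefore take
$$\kappa_R=(d+1)\,d^{2k}(C\sqrt\beta)^{k/d^2},$$
which tends to zero when $\beta_0$ is small. ∎

## C Proof of Lemma 2

**(I) The expansion.** Call two users *near* if they are within distance two in $G$ or in $G'$. A *polymer* is a nonempty set of users that is connected under this relation. At most $C^k$ polymers of size $k$ contain a given user.

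In each part we expand the expectation $Z$ into a sum of terms. Each term involves a set of users, its *support*. Users who are not near involve disjoint signals and reports, so each term factorizes over the components of its support. Let $z(U)$ be the sum of the terms with support $U$. Then $Z$ is a sum of products of the $z(U)$ over families of distinct polymers, and so
$$Z\le\prod_U(1+|z(U)|),\qquad \ln Z\le\sum_U|z(U)|. \tag{5}$$
In every case, at most $C^{|U|}$ terms have support $U$.

**(II) Closed polymers.** Call $U$ *closed* if each member is within distance two of another member in $G$, and also of another member in $G'$. In a closed polymer we can walk from member to member along such paths, using $G$ and $G'$ alternately. Consecutive edges of the walk are distinct in $G+G'$, and a member is revisited after at most $|U|$ paths. Hence
$$U\text{ is within distance one of a cycle of }G+G'\text{ of length at most }2|U|. \tag{6}$$

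For $k\le K$, take a maximal family of disjoint cycles of length at most $2k$. It covers at most $2k\nu$ vertices and meets every such cycle. So at most $C^k\nu$ polymers of size $k$ satisfy (6). For $k>K$ we use the trivial count $C^kN$.

**(III) Part (a).** Write $1/\ell_e=1+u_e$. For $e=\{j,k\}$, the function $u_e$ vanishes unless both users are polled, and
$$|u_e|\le Cb^2,\qquad |u_e+\rho Y_jY_k|\le Cb^4 .$$
By (2), the terms are
$$m_G(J)\,m_{G'}(J')\,\mathbb E_Q[Y_JY_{J'}u_{F_0}],\qquad F_0\subseteq F .$$
The support $U$ consists of $J$, $J'$ and the members of the pairs in $F_0$.

We claim that each term is at most $(C\beta)^{|U|}$ in absolute value. All of $U$ must be polled, which gives $p^{|U|}$. Each occurrence of a user in $J$, in $J'$ or in a pair of $F_0$ gives a factor $Cb$. It remains to treat users who occur only once. If that occurrence is in $J$ or $J'$, the term is zero. If it is in a pair $e$, integrate her report first. This replaces $u_e$ by a quantity of size at most $Cb^4$, which supplies $b^2$ for both members of $e$. Every user thus contributes $Cpb^2$, as claimed.

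Polymers of size one have weight zero, since $\mathbb Ea_j=0$. A pair $e\in F$ has weight $\mathbb E_Q[\ell_e^2/\ell_e]-1=0$. A pair that is unlinked in one of the graphs also has weight zero. Every other pair lies on a 4-cycle of $G$ or $G'$, and these pairs contribute $o(N)$.

A larger polymer with a nonzero term satisfies (6). Indeed, if $F_0\ne\emptyset$, then a pair in $F_0$ gives a cycle of length at most four. If $F_0=\emptyset$, then $J=J'=U$, and $U$ is closed, because $m_G(U)=0$ whenever some member is linked to no other. By (5) and step (II),
$$\ln Z\le o(N)+\nu\sum_{k=3}^K(C\beta)^k+N\sum_{k>K}(C\beta)^k .$$
This proves (a) once $C\beta_0\le1/2$.

**(IV) Part (b).** The terms of $\mathbb E_Q[L_{G'}\ell_B]$ are
$$m_{G'}(J)\,\mathbb E_Q\Big[Y_J\prod_{\{j,k\}\in B_0}\rho Y_jY_k\Big],\qquad B_0\subseteq B .$$
In a nonzero term every user of the support occurs at least twice. So the term is at most $(C\beta)^{|U|}$ in absolute value, and a polymer $U$ supporting it contains a pair of $B$. If $|U|=2$, then $J=U\in B$ and $m_{G'}(J)=0$. Summing over polymers of size at least three that contain a pair of $B$ gives $C\beta^3|B|$. The same argument with $J=\emptyset$ bounds $\mathbb E_Q\ell_B$.

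**(V) Part (c).** The terms are
$$p^{|J|}s^{|J'|}\,\mathbb E[a_J\xi_{J'}]\,\mathbb E[a'_J\xi'_{J'}],$$
with support $U=J\cup J'$. Each is at most $(C\beta_0)^{|U|}$ in absolute value.

The variables $a_j$, $\xi_j$ and $a_j\xi_j$ all have mean zero. For the last one we use that the strategy is non-disclosive, so that $a_j$ does not depend on $S_j$. A term therefore vanishes unless $U$ is closed. Now (5) and step (II) give (c). ∎

## D Proof of Proposition 2

Give the users independent uniform labels in $[0,1]$, and let $A_j$ be the set of users with a smaller label than $j$. The chain rule gives
$$D_{\rm KL}(P_G\|Q)=\sum_j\mathbb E\,I(X_j;X_{A_j}),$$
where the expectation is over the labels.

The report $X_j$ is independent of the other reports given $S_{G(j)}$. By Lemma 1 and the uniform continuity of entropy, replacing $A_j$ by $A_j\cap\mathbb B_R(j)$ changes each term by an amount that tends to zero as $R\to\infty$, uniformly in $G$.

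In a good graph, $\mathbb B_{R+1}(j)$ is a tree for all but $o(N)$ users. On the tree, when the root has label $u$, the truncated term increases to $p\,\psi(up)$ as $R\to\infty$. Integrating over $u$ gives $\iota$. This proves the first claim.

Let $F$ be the set of all simply linked pairs of $G$. Then $\mathbb E_{P_G}\ln\ell_F=MD+o(N)$. Apply Jensen's inequality under $P_G$ to $\ell_F/L_G$ and to its reciprocal:
$$-\ln\mathbb E_Q\ell_F\ \le\ D_{\rm KL}(P_G\|Q)-\mathbb E_{P_G}\ln\ell_F\ \le\ \ln\mathbb E_Q[L_G^2/\ell_F].$$
Use Lemma 2(b) on the left, and Lemma 2(a) with $G'=G$ and $\nu\le N$ on the right. Letting $N\to\infty$ and then $K\to\infty$ gives $|\iota-\binom d2D|\le C\beta^3$. The second claim follows from (4). ∎

## E Proof of Lemma 3

**(I) A counting bound.** Let $\mathcal A$ be a graph of bounded degree $\Delta$ whose vertices are all pairs of users. Let $\mathcal S$ be a set of $O(N)$ pairs. Consider the sets $E$ of $n$ pairs for which the induced graph $\mathcal A[E]$ has at most $m$ components disjoint from $\mathcal S$. Their number is at most
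$$e^{O(N)}N^m. \tag{7}$$

To see this, record $E\cap\mathcal S$, and record one pair from each of the $m'\le m$ other components. The latter can be done in at most $N^{2m'}/m'!\le e^NN^{m'}$ ways. Then explore $\mathcal A[E]$ from the recorded pairs, noting for each pair reached which of its neighbors lie in $E$. There are at most $2^{\Delta n}$ such records, and together these data determine $E$.

**(II) Part (a).** Fix $G$, and let $\mathcal A$ join $\{i,j\}$ to $\{i,k\}$ whenever $j,k$ are linked in $G$. Then $\Gamma=\mathcal A[E(G')]$. By (7) with $\mathcal S=\emptyset$, we get $\mathrm P(c\ge w)\le e^{-wH+O(N)}$.

There are at most $(2N)^k$ cycles of length $k$ with each edge assigned to $G$ or $G'$. Disjoint cycles have at most $N$ edges in total. By (1), the expected number of families of $m$ disjoint cycles of length at most $2K$ is at most
$$\frac C{m!}\Big(\sum_{k\le2K}(2d^2)^k\Big)^m\le e^{O(N)}N^{-m}.$$
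Taking $m=\lceil wn\rceil$ bounds $\mathrm P(v\ge w)$.

**(III) Part (b).** The line graph of $G'$ is $(2d-2)$-regular. Its eigenvalues are $-2$ and the numbers $\lambda+d-2$, where $\lambda$ is an eigenvalue of $G'$. So its spectral gap is at least $1/10$. The number $\partial A$ of its edges leaving a vertex set $A$ therefore satisfies
$$\partial A\ge\min(|A|,n-|A|)/20. \tag{8}$$

We claim that all but $o(N)$ components $A$ of $\Gamma$ with $|A|\le n/2$ satisfy
$$\partial A\ge2(d-1)+(|A|-1)/40, \tag{9}$$
and that the exceptions have bounded size.

For $|A|\ge80d$, this follows from (8). A smaller component is a connected set of edges of $G'$. Since $G'$ is good, it is a tree, with $o(N)$ exceptions. If the tree has degrees $k_i$, then the number of line graph edges inside $A$ is
$$\sum_i\binom{k_i}2\le\frac d2\sum_i(k_i-1)=\frac d2(|A|-1).$$
Hence $\partial A\ge2(d-1)+(d-2)(|A|-1)$, which implies (9).

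Edges between components are not in $\Gamma$, so $\sum_A\partial A\le2(1-r)(d-1)n$. If no component has more than $n/2$ vertices, summing (9) gives
$$1-r\ge1-c+\frac c{80(d-1)}-o(1).$$
This is the first alternative.

Otherwise there is one large component and $(1-c)n-1$ others. By (8), the large one has boundary at least $((1-c)n-1)/20$. Adding (9) for the others gives
$$1-r\ge(1-c)\Big(1+\frac1{40(d-1)}\Big)-o(1).$$
This is the second alternative. ∎

## F Proof of Lemma 4

**(I) The sets of friends agree up to a permutation.** Let $G,G'$ be good, with $r\ge1-\delta'$. Discard each user $i$ for which one of the following holds:

- some pair in $G'(i)$ is unlinked in $G$;
- $G'(i)$ contains a user within distance three, in $G$, of a cycle of $G$ of length at most six;
- $i$ lies on a 4-cycle of $G'$.

At most $\delta'M+o(N)\le\delta_1N$ users are discarded, where $\delta_1=d^2\delta'$.

Let $i$ be a remaining user, and let $j,k,l\in G'(i)$ be distinct. Choose a common friend in $G$ for each of the three pairs. If these friends were distinct, there would be a cycle of length at most six within distance three of $j$. So $j,k,l$ have a common friend. The common friend of $j$ and $k$ is unique, so it is the same for every $l$. Call it $\varphi(i)$. Then $G'(i)=G(\varphi(i))$.

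The map $\varphi$ is injective, since two users with the same friends in $G'$ lie on a 4-cycle. Extend it to a permutation of all users.

**(II) Reciprocity.** Let $(i,j)$ be an oriented edge of $G$ such that neither $\varphi^{-1}i$ nor $j$ was discarded. Then $j\in G(i)=G'(\varphi^{-1}i)$. Since $G'$ is undirected, $\varphi^{-1}i\in G'(j)=G(\varphi j)$. Thus
$$(\varphi^{-1}i,\ \varphi j)\text{ is an oriented edge of }G. \tag{10}$$
Call an edge *broken* if (10) fails for one of its orientations. At most $2d\delta_1N$ edges are broken.

It suffices to show that, with high probability, every permutation with so few broken edges moves fewer than $\delta N/2$ users.

**(III) A union bound.** Fix a permutation $\varphi$, and let $|i|$ be the length of its cycle through $i$. Put $\omega(i)=1-1/|i|$ if $|i|\le7$, and $\omega(i)=3/4$ otherwise. Let
$$m=\sum_i(1-1/|i|),$$
so that $\varphi$ has $N-m$ cycles. Then $\sum_i\omega(i)\ge3m/4$.

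Let $\mathcal A$ join the pair $\{i,j\}$ to $\{\varphi^{-1}i,\varphi j\}$ and to $\{\varphi^{-1}j,\varphi i\}$, whenever these are pairs. This relation is symmetric and has degree at most two. Let $\mathcal S$ consist of the pairs inside a single cycle of length at most seven, so $|\mathcal S|\le3N$.

Consider a component of $\mathcal A[E(G)]$ that avoids $\mathcal S$ and has no broken edge. If it contains $\{i,j\}$, then it contains $\{\varphi^{-k}i,\varphi^kj\}$ for all $k\ge0$. When $i,j$ lie in different cycles, these are at least $\max(|i|,|j|)$ distinct pairs. When they lie in the same cycle, these are at least $|i|/2\ge4$ pairs. In both cases the reciprocal of the size of the component is at most $1-(\omega(i)+\omega(j))/2$.

Summing over the edges of $G$, the number of such components is at most
$$n-\frac d2\sum_i\omega(i)\le n-\frac{9m}8 .$$
By (7), the probability that $G$ has at most $2d\delta_1N$ broken edges for $\varphi$ is at most $e^{O(N)}N^{-9m/8+2d\delta_1N}$.

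The number of permutations with $N-m$ cycles is the $m$-th elementary symmetric polynomial in $1,\dots,N-1$. It is at most $N^{2m}/m!\le e^NN^m$. A permutation that moves at least $\delta N/2$ users has $m\ge\delta N/4$. The total probability is therefore at most
$$e^{O(N)}N^{-\delta N/32+2d\delta_1N}.$$
This tends to zero if $\delta_1<\delta/(64d)$. For such $\delta_1$, fewer than $\delta N$ users are moved or discarded. ∎

## G Proof of Theorem 1

Since surveys can be ignored, it suffices to take $T=\lfloor xT^*\rfloor$ with $x=1\pm\gamma$. Then $TN\iota=xH+O(N)$. Bold symbols $\mathbf L_G$, $\boldsymbol\ell_F$ and $\mathbf Q$ denote products over the $T$ surveys.

**(I) Typical reports.** For good $G$, let $\mathcal T_G$ be the event that
$$|\ln\mathbf L_G-TN\iota|\le\epsilon_NNT\qquad\text{and}\qquad\sum_e|\ln\boldsymbol\ell_e-TD|\le\epsilon_NNT,$$
where the sum is over the simply linked pairs of $G$.

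Under $P_G$, the variable $\ln L_G$ has mean $N\iota+o(N)$ by Proposition 2. Its variance is $O(N^2)$, because $|\ln Q(X)|=O(N)$ and $P_G(X)\le e^{-y}$ has probability at most $3^Ne^{-y}$. The sum over $e$ has expectation $O(N\sqrt T)$. Since $T\to\infty$, we can choose $\epsilon_N\to0$ so slowly that $\mathcal T_G$ has probability $1-o(1)$ given $G$.

**(II) A bound for two graphs.** For good $G,G'$ define
$$\Phi=\frac1{TN\iota}\ln\mathbb E_{\mathbf Q}\big[\mathbf L_G\mathbf L_{G'}1_{\mathcal T_G}\big],\qquad w=\max(c,v),\qquad \delta_K=2^{-K}/\iota .$$
We claim that
$$\Phi\le\min\Big\{w,\frac{1+r}2\Big\}+\delta_K+o(1). \tag{11}$$

Let $F$ be as in Lemma 2(a). Let $B$ be the set of pairs simply linked in $G$ and unlinked in $G'$. Both graphs have $o(N)$ cycles of length four, so $|F|=rM+o(N)$ and $|B|=(1-r)M+o(N)$.

On $\mathcal T_G$ we have $1\le e^{T|F|D+o(NT)}/\boldsymbol\ell_F$. Lemma 2(a), Proposition 2 and (4) then give
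$$\Phi\le(1+C\beta)r+C\beta v+\delta_K+o(1). \tag{12}$$
On $\mathcal T_G$ we also have $\mathbf L_G\le e^{TN\iota-T|B|D+o(NT)}\boldsymbol\ell_B$. So Lemma 2(b) gives
$$\Phi\le1-(1-C\beta)(1-r)+o(1). \tag{13}$$

Choose $\beta_0$ so that $2C\beta_0\le\eta$. Under the first alternative of Lemma 3(b), inequality (12) gives $\Phi\le w+\delta_K+o(1)$. Under the second, (13) gives $\Phi\le c+o(1)$. In both cases (13) gives $\Phi\le(1+r)/2+o(1)$. This proves (11).

**(III) Change of measure.** Let $G$ be the true graph and $\mathbf S$ the true signals. Draw $(G',\mathbf S')$ from their posterior, independently of $(G,\mathbf S)$ given $\mathbf X$. Let $\pi$ be the uniform prior on graphs, and put $\bar{\mathbf L}=\sum_G\pi(G)\mathbf L_G$. The law of $(G,G',\mathbf X)$ is
$$\pi(G)\,\pi(G')\,\mathbf Q(\mathbf X)\,\mathbf L_G\mathbf L_{G'}/\bar{\mathbf L}. \tag{14}$$

Since $\mathbf X$ has density $\bar{\mathbf L}$ with respect to $\mathbf Q$, we have $\mathrm P(\bar{\mathbf L}<e^{-N})\le e^{-N}$. On $\mathcal T_G$ we also have $\bar{\mathbf L}\ge\pi(G)\mathbf L_G\ge e^{(x-1)H-o(H)}$.

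Let $\mathcal E$ be the event that both graphs are good, $\mathcal T_G$ holds, and $\bar{\mathbf L}\ge e^{-N}$. Each graph is marginally uniform, so $\mathrm P(\mathcal E)\to1$.

The triple $(r,c,v)$ takes $O(N^3)$ values. By (14), Lemma 3(a) and (11), the probability that $\mathcal E$ occurs together with a given value is at most
$$\exp\Big(H\Big[-w+x\min\Big\{w,\frac{1+r}2\Big\}-(x-1)_++x\delta_K+o(1)\Big]\Big). \tag{15}$$

**(IV) Below the threshold.** Let $x<1$. The bracket in (15) is at most $-(1-x)w+\delta_K+o(1)$. Hence, for every $\delta'>0$ and all sufficiently large $K$,
$$\mathrm P(v>\delta')\to0. \tag{16}$$

The common edges of $G$ and $G'$ contain a matching with at least a $1/(2d)$ fraction of them. So there are at most $2d\nu$ common edges. By (16),
$$\mathbb E\sum_e\mathrm P(e\in E(G)\mid\mathbf X)^2=\mathbb E|E(G)\cap E(G')|=o(N).$$
The Cauchy–Schwarz inequality now gives the claim about estimators.

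For the signals, put
$$\Omega=\frac1{NT}\sum_{i,t}\xi_i^t\,\xi_i'^{\,t}.$$
This variable is bounded, and $\mathbb E\Omega=\Lambda_T$. The law of $(G,\mathbf S,G',\mathbf S',\mathbf X)$ is the product of the priors and $\mathbf Q$, multiplied by
$$\prod_{j,t}(1+a_j^tY_j^t)(1+a_j'^{\,t}Y_j^t)\big/\bar{\mathbf L}.$$
The $\mathbf Q$-expectation of the numerator is $\prod_{j,t}(1+pa_j^ta_j'^{\,t})$.

Fix $\delta>0$, and choose $s\in(0,\beta_0]$ small. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, on the event $\Omega\ge\delta$ we have
$$\prod_{i,t}(1+s\xi_i^t\xi_i'^{\,t})\ge e^{NT(s\delta-Cs^2)}\ge e^{NTs\delta/2}.$$
Applying Lemma 2(c) to each survey gives
$$\mathrm P(\mathcal E,\ v\le\delta',\ \Omega\ge\delta)\le\exp\Big(N+NT\big[C\delta'+2^{-K}-s\delta/2\big]\Big).$$
Take $\delta'$ small, and then $K$ large enough that (16) holds and the bracket is negative. Since $T\to\infty$, we obtain $\mathrm P(\Omega\ge\delta)\to0$. Hence $\Lambda_T\to0$, which completes part (a).

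**(V) Above the threshold.** Let $x>1$, and put $y=\max\{1-w,(1-r)/2\}$. Apart from its error terms, the bracket in (15) equals
$$(1-w)-xy\le-(x-1)y\le-(x-1)(1-r)/2 .$$
Since $K$ is arbitrary, $r\to1$ in probability. By Lemma 4, the expected number of users with $G'(i)\ne G(i)$ is $o(N)$. The collector can sample $G'$, so $\hat G=G'$ is the required estimator.

To estimate $\xi_i^t$, he computes its posterior mean from the reports of survey $t$ within distance $R$ of $i$, treating $G'$ as the true graph. For fixed $R$, this agrees with the same computation for $G$ at all but $o(N)$ users in expectation. By Lemma 1, the latter is within $C\kappa_R$ of $\mathbb E[\xi_i^t\mid G,X^t]$ in mean absolute value. All these quantities are bounded, so averaging the squared error over $i$ gives
$$1-\Lambda_T\le1-\Lambda_*+C\kappa_R+o(1).$$
Letting $R\to\infty$, and using $\Lambda_T\le\Lambda_*$, proves part (b). ∎

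## H Proof of Proposition 3

**(I) Few surveys.** Take $\tau_1<1/(2\ln(1/\alpha))$, and first work in the $d$-regular configuration model. By Proposition 1 with $\delta=1/N$, changing one user's signals changes the law of $\mathbf X$ by $o(1)$ in total variation, uniformly in the other signals.

For uniformly bounded functions $f_i$ and $i\ne k$, it follows that $\mathbb E[\xi_i^1\xi_k^1f_i(\mathbf X)f_k(\mathbf X)]=o(1)$. Hence $N^{-1}\sum_i\xi_i^1f_i(\mathbf X)\to0$ in $L^2$. This remains true after conditioning on the graph being simple, an event of probability at least $1/C$.

Take $f_i$ to be the posterior mean of $\xi_i^1$ in the model with a simple graph. The conditional expectation of the average is then $\Lambda_T$, so $\Lambda_T\to0$.

**(II) Many surveys.** If $j,k$ are unlinked, then $\mathbb E[Y_jY_k\mid G]=0$. If they are linked, the symmetry of the majority rule and (3) give
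$$\mathbb E[Y_jY_k\mid G]=p^2\,\mathrm{Var}\big(\mathbb E[a_j\mid S_{G(j)\cap G(k)}]\big)\ge p^2\rho .$$
By Hoeffding's inequality and a union bound, $\tau_2\ln N$ surveys identify all linked pairs with high probability, if $\tau_2$ is large enough.

The collector outputs any good graph $G'$ with these linked pairs. With high probability $G$ itself qualifies, and every such $G'$ has $r=1$. Lemma 4 does not use Assumption 1, so $G'(i)=G(i)$ for all but $o(N)$ users.

Finally, he estimates $\xi_i^t$ by $\sqrt\rho\,Y_j^t$, where $j$ is the smallest member of $G'(i)$. The mean squared error, averaged over $i$, is $1-p\rho+o(1)$. Hence $\Lambda_T\ge p\rho-o(1)$. ∎
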